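# The optimal measurement exponent of expectation value samplers for smooth distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation value samplers generate continuous data by measuring observables on a quantum state prepared from a classical random input. They are known to be universal, and existing guarantees spend order $\epsilon^{-2}$ measurements per sample to reach Wasserstein error $\epsilon$. We determine the optimal exponent for smooth targets. Fix $n$ qubits in a pure state and an output dimension $2\le M\le 2^{n+1}-2$. Each output is the average of its own batch of measurements, the batches have equal size, and observable norms are bounded by a large enough constant. For densities on a cube with $s$ integrable derivatives and a bounded $(s+1)$-th moment of the score, we prove that $\epsilon^{-1/\gamma}$ measurements are necessary and sufficient in the worst case, up to logarithmic factors, where
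$$\gamma=\min\Big\{\frac{s+1}{2},\ (2^n-1)\Big(\frac12+\frac1M\Big)\Big\}.$$
We also find the exponents for commuting observables and for mixed states. For Gaussian mixtures of fixed width and dimension with centres in a cube, $O(\log^4(1/\epsilon))$ measurements on $\log_2\log(1/\epsilon)+O(1)$ qubits suffice, with observables of norm $O(\log(1/\epsilon))$. As in the original universality theorems, circuit size is unrestricted.

## I. Introduction

A quantum circuit can generate continuous data by taking a classical random input and returning the expectation values of a few observables [1]. Barthe, Grossi, Vallecorsa, Tura and Dunjko [2] proved that these expectation value samplers are universal, and related their number of qubits to the number of measurements spent on each sample. In their analysis, qubits reduce the observable norm, and hence the prefactor in a measurement cost of order $\epsilon^{-2}$. Shen et al. [3] improved the prefactor with classical shadows and kept the exponent.

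Both analyses treat shot noise as an error to be suppressed. A generative model, however, only has to produce the right distribution, and shot noise can supply part of its randomness. Numerical studies have found it helpful in training [3, 4], in spreading a low-dimensional output [5], and in replacing injected noise in diffusion models [6]. To our knowledge, the best possible approximation rate has not been determined. In this work we determine it for smooth densities, up to logarithms, when each observable is averaged over its own batch of shots. The number of qubits turns out to control the exponent of the measurement cost.

Two lines of work in probability underlie our construction. Rousseau [7] and Kruijer, Rousseau and van der Vaart [8] improve mixture approximations by correcting the mixing density for the blur of the kernel. We adapt this idea to multinomial noise. Bobkov [9] and Dolgopyat and Fernando [10] show that sums of discrete variables with Diophantine atoms are nearly smooth. In particular, for a fixed generic law with $r+1$ atoms, the Edgeworth error for $t$ summands is typically of order $t^{-r/2}$ [10]. In our problem the law is itself random, and the laws of different observables are tied together by one quantum state. The dimension of the state space therefore enters the exponent.

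Section II defines the model and the targets. Section III gives two constructions, one with a fixed number of qubits and one with polylogarithmically many measurements. Section IV gives the necessary conditions and compares them with these constructions and with those of [2]. The proofs are in the appendices.

## II. Background and Definitions

### A. Definition of finite-shot sampling

We use the readout of [2, Appendix G], without approximating the shot noise by a Gaussian.

**Definition 1** (Finite-shot sampler). Let $\mathbf O=(O_1,\dots,O_M)$ be observables on $n$ qubits. To generate one sample, draw a classical input $X$ and prepare copies of a state $\rho(X)$ with a circuit. Measure each $O_m$ projectively on $t$ fresh copies, and return the average outcome $\hat Y_m$. The cost is $T=Mt$ measurements. For a target distribution $q$, we write
$$\mathcal E_t(\mathbf O,q)=\inf W_1\big(\mathrm{law}(\hat Y),q\big),$$
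where $W_1$ is the Wasserstein distance and the infimum is over all circuits and input distributions.

Put $d=2^n$ and $r=d-1$. We consider three settings. The *pure* setting is the model of [2]. In the *mixed* setting the circuit may use unmeasured ancillas. In the *commuting* setting the observables share an eigenbasis. Let $D$ be the number of real parameters of the state that the measurements can depend on, and define
$$\kappa=\frac r2+\frac{\min(D,Mr)}{2M}.\tag{1}$$

| Setting | $D$ | $\kappa$ |
|---|---|---|
| commuting | $2^n-1$ | $\frac r2\big(1+\frac1M\big)$ |
| pure | $2^{n+1}-2$ | $\frac r2\big(1+\min\{1,\frac2M\}\big)$ |
| mixed | $4^n-1$ | $\frac r2\big(1+\min\{1,\frac{d+1}M\}\big)$ |

### B. Definition of the target classes

**Definition 2** (Smooth targets). The class $\mathcal F_0(R)$ consists of all probability densities vanishing outside $[-1,1]^M$. For an integer $s\ge1$, the class $\mathcal F_s(R)$ consists of those that also satisfy
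$$\sum_{|\alpha|=s}\|\partial^\alpha q\|_{L^1}\le R,\qquad \big\|\nabla q^{1/(s+1)}\big\|_{L^{s+1}}\le R,$$
with weak derivatives taken on $\mathbb R^M$.

**Note:** The second condition bounds the $(s+1)$-th moment of the score $\nabla\log q$. Dirichlet densities and products of Beta densities belong to $\mathcal F_s(R)$ for some $R$ when all their parameters exceed $s+1$. Densities with jumps, including the uniform density on the cube, belong only to $\mathcal F_0$.

Throughout, $|\cdot|$ is the Euclidean norm. The positive constants $c,C$ may change from line to line, but never depend on $t$ or $\epsilon$.

## III. Universal Generators with Few Measurements

### A. A fixed number of qubits

Our first result uses one set of observables for all targets and all numbers of shots.

**Theorem 1.** *Fix $n$, one of the three settings, and $M\le D$. There are observables $\mathbf O$ such that, for every $s\ge0$, every $R$ and all sufficiently large $t$,*
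$$\sup_{q\in\mathcal F_s(R)}\mathcal E_t(\mathbf O,q)\le C\left(\frac{(\log t)^{2s+2}}{t^{(s+1)/2}}+\frac{(\log t)^{6Mr+2}}{t^{\kappa}}\right).$$
*The circuits, which depend on $q$ and $t$, need only one uniform input and integer encoding frequencies.*

The proof has three ingredients.

1. We choose eigenbases in which the outcome probabilities are affine functions of $D$ free parameters. For pure states these are shifted Fourier bases.
2. We choose the distribution of the state so that, after shot noise, the output has the characteristic function of a prescribed narrow Gaussian, except at certain resonant frequencies.
3. We show that for almost all eigenvalues there are no resonances below frequency $t^\kappa$, up to logarithms.

The target is then assembled from narrow Gaussians.

**Note:** It is essential to compare the measured output directly with the target. If $Y$ is the vector of exact expectation values, then
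$$\mathbb E|\hat Y|^2-\mathbb E|Y|^2=t^{-1}\sum_m\mathbb E\,\mathrm{Var}_{\rho(X)}(O_m).$$
So for bounded observables, the laws of $\hat Y$ and $Y$ are at distance at least $c/t$ unless the variances tend to zero. Our circuits aim at a slightly different distribution, which the shot noise turns into the target.

### B. A polylogarithmic number of measurements

Letting the number of qubits grow very slowly gives a larger saving for Gaussian mixtures.

**Theorem 2.** *Fix $M$ and $\sigma>0$. For every sufficiently small $\epsilon$, there are explicit commuting observables of norm $O(\log(1/\epsilon))$ on*
$$n=\log_2\log(1/\epsilon)+O(1)$$
*qubits, and a number of shots $t=O(\log^4(1/\epsilon))$, with the following property. For every probability law $\mu$ on $[-1,1]^M$, some pure-state circuit generates $\mu*\mathcal N(0,\sigma^2I)$ within Wasserstein distance $\epsilon$.*

The additional qubits stay in a fixed state. Their measurement outcomes fill the gaps between the possible outputs, as dither does in classical quantization.

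## IV. Necessary Conditions on the Number of Measurements

### A. Counting the possible outputs

With $t$ shots there are about $t^{D/2}$ distinguishable states. Each spreads the outcome counts over about $t^{Mr/2}$ lattice points, and there are only about $t^{Mr}$ count vectors altogether. This explains (1). Combined with the classical observation that few atoms cannot approximate a density [11], it gives the following bounds.

**Theorem 3.** *Let $q$ be any probability density on $\mathbb R^M$, and fix a setting.*

1. *For all $t$ and all observables, of any norm, $\mathcal E_t(\mathbf O,q)\ge c\,t^{-\kappa}$, where $c=c(q,n,M)$.*
2. *If each observable has at most $h$ distinct eigenvalues, then $\mathcal E_t(\mathbf O,q)\ge c\,(t+1)^{-(h-1)}$, where $c=c(q,M)$.*
3. *If $M>D$ and all norms are at most $B$, then $\mathcal E_t(\mathbf O,q)\ge c(q,n,M,B)$ for all sufficiently large $t$.*

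### B. The limit set by smoothness

With bounded observables, shot noise erases oscillations slightly finer than $t^{-1/2}$. This remains true if the observables are tuned to the target, as in [3].

**Theorem 4.** *Fix $n,M,B,s$ and $R\ge R_0(M,s)$. For every sufficiently large $t$ there is $q\in\mathcal F_s(R)$ such that, in every setting and for all observables of norm at most $B$,*
$$\mathcal E_t(\mathbf O,q)\ge c\,(t\log t)^{-(s+1)/2}.$$

### C. Asymptotic optimality

Theorems 1, 3 and 4 determine the exponent.

**Corollary 1.** *Fix $n$, a setting, $M\le D$, $s$, and sufficiently large constants $R$ and $B$. The least number of measurements with which every $q\in\mathcal F_s(R)$ can be generated within $\epsilon$, using observables of norm at most $B$, is*
$$T=\epsilon^{-1/\gamma},\qquad \gamma=\min\{(s+1)/2,\ \kappa\},$$
*up to powers of $\log(1/\epsilon)$.*

The exponent $\epsilon^{-2}$ of [2, Lemma 2] is recovered at $s=0$. With one derivative, $\epsilon^{-1}$ measurements suffice up to logarithms. In the pure setting, each further qubit more than doubles $\kappa$. For example, two-dimensional targets with $s=5$ cost $\epsilon^{-1}$ on one qubit and $\epsilon^{-1/3}$ on two, again up to logarithms.

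The next two statements follow from part 2 of Theorem 3, with $h=2$ and $h=2^n$ respectively.

**Corollary 2.** *The product and dense encodings of [2] use two-valued observables. They therefore need $\Omega(1/\epsilon)$ measurements for every fixed target density, and miss the optimal exponent whenever $\gamma>1$.*

**Corollary 3.** *Generating a fixed density with $\log^{O(1)}(1/\epsilon)$ measurements requires*
$$n\ge\log_2\log(1/\epsilon)-\log_2\log\log(1/\epsilon)-O(1).$$
*The number of qubits in Theorem 2 is therefore optimal to leading order.*

## V. Contributions and Discussion

Our main result is the exponent of Corollary 1. It is the smaller of two limits, one set by the smoothness of the target and one by the number of qubits. The second limit distinguishes commuting observables, pure states and mixed states. Theorem 2 shows that, for Gaussian mixtures of fixed width, a doubly logarithmic number of qubits reduces the measurement cost to a polylogarithm.

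These results concern expressivity as $\epsilon\to0$. The constants may be large, the eigenvalues in Theorem 1 are generic rather than explicit, and we do not bound gate counts or training cost. The lower bounds are for the readout of Definition 1. Other estimators, or classical noise added after averaging, define different problems. It would be useful to know the exponent for densities with jumps, and how much of the saving survives hardware noise.

## References

[1] J. Romero and A. Aspuru-Guzik, *Variational quantum generators*, arXiv:1901.00848.

[2] A. Barthe, M. Grossi, S. Vallecorsa, J. Tura and V. Dunjko, *Parameterized quantum circuits as universal generative models for continuous multivariate distributions*, arXiv:2402.09848.

[3] K. Shen et al., *Variational quantum generative modeling by sampling expectation values of tunable observables*, arXiv:2412.17039.

[4] J. Jäger, F. J. Kiwit and C. A. Riofrío, *Scaling quantum machine learning without tricks*, arXiv:2603.00233.

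[5] A. Azzam et al., *Generative models using multi-layer quantum extreme learning machines*, arXiv:2611.20139.

[6] T. Guo et al., *Leveraging quantum measurement randomness for shot-efficient diffusion models*, arXiv:2610.41721.

[7] J. Rousseau, Ann. Statist. 38, 146 (2010).

[8] W. Kruijer, J. Rousseau and A. van der Vaart, Electron. J. Stat. 4, 1225 (2010).

[9] S. G. Bobkov, *Central limit theorem and Diophantine approximations*, J. Theoret. Probab. 31 (2018).

[10] D. Dolgopyat and K. Fernando, *An error term in the central limit theorem for sums of discrete random variables*, Int. Math. Res. Not. (2023).

[11] R. M. Dudley, Ann. Math. Statist. 40, 40 (1969).

[12] M. Plesch and Č. Brukner, Phys. Rev. A 83, 032302 (2011).

[13] W. K. Wootters and B. D. Fields, Ann. Phys. 191, 363 (1989).

[14] R. Rado, Quart. J. Math. 13, 83 (1942).

## Appendix A: Three reductions

We use freely that $W_1$ is convex and is the supremum of differences of integrals of 1-Lipschitz functions. The standard Gaussian density is denoted $g$.

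The first lemma is a version of [2, Appendix E]. It lets us choose any distribution over states.

**Lemma 1.** *Fix $t$, $\mathbf O$ and a probability law on states. The resulting law of $\hat Y$ is a $W_1$-limit of output laws of circuits made of fixed gates and rotations $R_z(kX)$, with integers $k$ and $X$ uniform on $[0,2\pi)$. Ancillas are needed only for mixed states.*

*Proof.* There are finitely many outcome counts, so by Carathéodory's theorem we may assume that the law on states has finite support. Purify the states if necessary. A universal state preparation circuit [12] produces this law if its rotation angles are suitable step functions $\vartheta(X)$.

Up to fixed gates, each rotation is $R_y(\vartheta(X))$. Approximate $\vartheta$ in $L^1$ by a real trigonometric polynomial. We have
$$2\cos(\phi)\,\sigma_y=R_z(\phi)\sigma_yR_z(-\phi)+R_z(-\phi)\sigma_yR_z(\phi).$$
Taking $\phi=kX+\alpha$, the Lie–Trotter formula approximates the rotation uniformly in $X$ by the permitted gates. Since $t$ is fixed, the output laws converge in total variation. They have bounded support, so they converge in $W_1$. ∎

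**Lemma 2.** *Let $P$ be supported in a fixed ball. Let $Q=\mathcal N(y_0,\delta^2I)$ with $y_0\in[-2,2]^M$ and $\delta\le1/\ell\le1$. If the characteristic functions differ by at most $e^{-\ell}$ on $|\xi|\le\Xi$, where $\Xi\ge1$, then*
$$W_1(P,Q)\le C(\Xi^{-1}+\Xi^Me^{-\ell}).$$

*Proof.* Let $h$ be 1-Lipschitz with $h(0)=0$. Multiply it by a fixed smooth cutoff equal to one on the support of $P$ and on $[-3,3]^M$. This changes $\int h\,d(P-Q)$ by $O(e^{-\ell})$, and gives a function $h_1$ with bounded Lipschitz constant and $L^1$ norm.

Take a Schwartz function of integral one whose Fourier transform is supported in the unit ball. Convolve $h_1$ with its dilation to scale $1/\Xi$. This changes $h_1$ by $O(1/\Xi)$ uniformly. By Fourier inversion, the integral of the result against $P-Q$ is $O(\Xi^Me^{-\ell})$. ∎

The third lemma is a Wasserstein form of the correction used in [7, 8].

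**Lemma 3.** *For $q\in\mathcal F_s(R)$ and $0<\delta\le1$, there is a probability law $\mu$ on $[-2,2]^M$ with $W_1(q,\mu*\mathcal N(0,\delta^2I))\le C\delta^{s+1}$.*

*Proof.* For $s=0$ take $\mu=q$. Otherwise choose a bounded function $K$, supported in the unit ball, such that $\int K=1$ and the moments of $K*g$ of orders $1,\dots,s$ vanish. These conditions prescribe the moments of $K$ up to order $s$ through a triangular system, and a polynomial restricted to the ball can realize them.

Put $\tilde q(y)=\int K(v)q(y-\delta v)\,dv$. For 1-Lipschitz $h$, the function $\Psi(a)=\int h(y+a)q(y)\,dy$ has derivatives of order $s+1$ bounded by $R$. Taylor's formula gives
$$\int h\,d\big(\tilde q*\mathcal N(0,\delta^2I)-q\big)=\int\big(\Psi(\delta v)-\Psi(0)\big)(K*g)(v)\,dv=O(\delta^{s+1}).$$

It remains to remove the negative part of $\tilde q$. Put $p=s+1$ and $u=q^{1/p}$. For $a,b\ge0$, Young's inequality gives $|b^p-a^p|\le a^p/\|K\|_{L^1}+C|b-a|^p$. Hence
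$$\tilde q(y)\ge-C\int|K(v)|\,|u(y-\delta v)-u(y)|^p\,dv.$$
The negative part thus has mass at most $C\delta^p\|\nabla u\|_{L^p}^p$. Let $\mu$ be the normalized positive part. Then $\mu-\tilde q$ has mass zero, support in $[-2,2]^M$ and $L^1$ norm $O(\delta^{s+1})$. It changes the integral above by $O(\delta^{s+1})$. ∎

## Appendix B: Construction of the observables

### 1. Eigenbases

**Lemma 4.** *In each setting there are orthonormal bases $(e_{mj})_{j=0}^r$ for $1\le m\le M$, a closed ball $\mathcal Z\subset\mathbb R^D$ centred at zero, a continuous family of states $\rho(z)$ on $\mathcal Z$, and linear maps $A_m:\mathbb R^D\to\mathbb R^r$, with the following properties.*

1. *The probabilities $p_{mj}(z)=\langle e_{mj}|\rho(z)|e_{mj}\rangle$ are at least $1/(2d)$, and $(p_{mj}(z))_{j=1}^r=\mathbf 1/d+A_mz$.*
2. *Any $i$ of the subspaces $E_m=\operatorname{im}A_m^{\mathsf T}$ span a space of dimension $\min(ir,D)$.*

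*Proof.* In the commuting setting, use the computational basis, $A_m=I$, and the pure state with amplitudes $\sqrt{p_{mj}(z)}$.

In the pure setting, let
$$F_z(\phi)=1+\sum_{k=1}^r(z_{2k-1}\cos k\phi+z_{2k}\sin k\phi),$$
which is at least $1/2$ for small $z$. By the Fejér–Riesz theorem, $F_z(\phi)=|\sum_{k=0}^r\psi_ke^{-ik\phi}|^2$. The vector $\psi$ has norm one, and the outer factor gives a choice continuous in $z$. For $0\le m\le M$, put
$$e_{mj}=\frac1{\sqrt d}\sum_{k=0}^re^{ik\phi_{mj}}|k\rangle,\qquad \phi_{mj}=\frac{2\pi}{d}\Big(j+\frac m{M+1}\Big).$$
Then $p_{mj}=F_z(\phi_{mj})/d$, which proves property 1. Suppose $A_mz=A_{m'}z=0$ with $m\ne m'$. Since probabilities sum to one, $F_z-1$ then has $2d>2r$ zeros, so $z=0$. Each pair $(A_m,A_{m'})$ is therefore invertible, which proves property 2. The auxiliary basis $m=0$ is discarded.

In the mixed setting, let $z$ parameterize the traceless part of $\rho$ near $I/d$. In dimension $2^n$ there are $d+1$ mutually unbiased bases [13], and their traceless diagonal operators form mutually orthogonal spaces. For each set of at most $d+1$ indices, property 2 is thus the nonvanishing of a real-analytic function on $U(d)^M$ that is not identically zero. Almost every choice of bases satisfies all these conditions. Larger sets of indices follow, since $D=(d+1)r$. ∎

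### 2. Eigenvalues

For $\lambda=(\lambda_1,\dots,\lambda_M)\in(\mathbb R^r)^M$, define
$$O_m=\sum_{j=1}^r\lambda_{mj}\big(|e_{mj}\rangle\langle e_{mj}|-I/d\big).\tag{2}$$
If $N_m\in\mathbb Z^r$ counts the outcomes $1,\dots,r$, then $\hat Y_m=\lambda_m\cdot(N_m/t-\mathbf 1/d)$. Its mean is $(\Lambda z)_m:=\lambda_m\cdot A_mz$. Let $H=\ker\Lambda$, and let $\Pi$ be the orthogonal projection onto $H$.

**Definition 3** (Resonance). Given $t$ and an integer $\ell$, a frequency $\xi\in\mathbb R^M$ is *resonant* if there is a nonzero $k\in(\mathbb Z^r)^M$ such that the vectors $\theta_m=\xi_m\lambda_m/t-2\pi k_m$ satisfy
$$|\theta|\le\frac{\ell}{\sqrt t},\qquad \Big|\Pi\sum_mA_m^{\mathsf T}\theta_m\Big|\le\frac{\ell^3}t.$$

**Lemma 5.** *Let $M\le D$, $a=6Mr+2$ and $\ell=\lceil\log^2t\rceil$. For almost every $\lambda$, the map $\Lambda$ is onto and, for all sufficiently large $t$, no frequency with $|\xi|\le t^\kappa(\log t)^{-a}$ is resonant.*

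The proof is a Borel–Cantelli argument of the kind used in metric Diophantine approximation.

*Proof. Step 1: general position.* For $S\subseteq\{1,\dots,M\}$, put
$$j=|S|,\qquad e=jr+M-j,\qquad e'=\min(e,D).$$
Define a linear map on $\mathbb R^e$ by
$$G_S\big((\theta_m)_{m\in S},(u_m)_{m\notin S}\big)=\sum_{m\in S}A_m^{\mathsf T}\theta_m+\sum_{m\notin S}u_mA_m^{\mathsf T}\lambda_m.$$
We claim that every $G_S$ has rank $e'$ on an open set of $\lambda$ of full measure. This is the nonvanishing of a polynomial, so one example for each $S$ suffices.

If $jr\ge D$, the claim follows from Lemma 4. Otherwise, modulo $\sum_{m\in S}E_m$, any $i$ of the remaining subspaces span $\min(ir,D-jr)$ dimensions. Rado's theorem [14] states that a family of subspaces has linearly independent representatives if any $i$ of them span at least $i$ dimensions. Applying it to $\min(M-j,D-jr)$ of the remaining subspaces proves the claim.

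The case $S=\emptyset$ shows that $\Lambda$ is onto and every $\lambda_m\neq0$. It now suffices to treat $\lambda$ in a compact subset $\Omega$ of this open set. Constants may depend on $\Omega$.

*Step 2: a resonance gives a set of positive volume.* Let $\tau=2^i\le t<2\tau$ be large, and put $L=(\log\tau)^6$. Suppose that $|\xi|\le t^\kappa(\log t)^{-a}$ is resonant, and let $S=\{m:k_m\ne0\}$. Decompose
$$\sum_mA_m^{\mathsf T}\theta_m=\Lambda^{\mathsf T}b+\Pi\sum_mA_m^{\mathsf T}\theta_m,\qquad |b|\le C|\theta|.$$
For every $u$ with $\|u-(\xi/t-b)\|_\infty\le1/\tau$, the vectors $\theta'_m=u_m\lambda_m-2\pi k_m$ satisfy
$$|\theta'|\le CL\tau^{-1/2},\qquad\Big|\sum_mA_m^{\mathsf T}\theta'_m\Big|\le CL\tau^{-1}.\tag{3}$$
For $m\in S$, the first inequality forces $|u_m|\ge c$. Since $u=\xi/t+o(1)$, we obtain
$$c\le|u_m|\le U:=C\tau^{\kappa-1}(\log\tau)^{-a}\qquad(m\in S).\tag{4}$$

Let $\mathcal B_S(\lambda)$ be the set of $u\in\mathbb R^M$ satisfying (3) and (4), where $\theta'_m=u_m\lambda_m$ is reduced modulo $2\pi$ into $[-\pi,\pi)^r$ exactly when $m\in S$. We have shown that a resonance at any $t\in[\tau,2\tau)$ implies $\operatorname{vol}\mathcal B_S(\lambda)\ge\tau^{-M}$ for some nonempty $S$.

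*Step 3: the average volume.* Fix $(u_m)_{m\in S}$ and $(\lambda_m)_{m\notin S}$, which also fixes $G_S$. When $|u_m|\ge c$, the map $\lambda_m\mapsto u_m\lambda_m\bmod2\pi$ sends Lebesgue measure on a bounded box to a measure of bounded density. The measure of the remaining variables satisfying (3) is therefore at most
$$C\operatorname{vol}\{x\in\mathbb R^e:\ |x|\le CL\tau^{-1/2},\ |G_Sx|\le CL\tau^{-1}\}\le CL^e\tau^{-(e+e')/2}.$$
Here we used that $e'$ singular values of $G_S$ are bounded below on $\Omega$. By Fubini's theorem and Markov's inequality, the set of $\lambda\in\Omega$ with $\operatorname{vol}\mathcal B_S(\lambda)\ge\tau^{-M}$ has measure at most
$$C\tau^MU^jL^e\tau^{-(e+e')/2}\le C(\log\tau)^{-2}\,\tau^{M-j+j\kappa-(e+e')/2},$$
because $e\le Mr$ and $j\ge1$.

The last exponent is nonpositive. If $e'=e$, it equals $j(\kappa-r)\le0$. If $e'=D$, then $\kappa\le r/2+D/(2M)$ shows that it is at most
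$$-\frac{(D-M)(M-j)}{2M}\le0.$$
The measures are thus summable over $\tau=2^i$, and the Borel–Cantelli lemma completes the proof. ∎

## Appendix C: Compensation of the shot noise

Fix the data of Lemma 4 and a $\lambda$ for which $\Lambda$ is onto. Let $\Gamma=\Lambda^{\mathsf T}(\Lambda\Lambda^{\mathsf T})^{-1}$. After multiplying $\lambda$ by a large constant, we may assume
$$\Gamma[-3,3]^M\subseteq\tfrac12\mathcal Z.\tag{5}$$
We allow an extra noise vector $V$, independent of the state and of $\hat Y$, with $\mathbb E\exp(\sqrt t\|V\|_1)\le4^M$. It will be zero in Theorem 1.

**Lemma 6.** *There are constants $c_*\le1\le C_*$ and $\ell_*$, depending only on the fixed data, with the following property. Let $\ell\ge\ell_*$ be an integer, let $y_0\in[-2,2]^M$, and suppose*
$$C_*\ell/\sqrt t\le\delta\le c_*/\ell.$$
*Then there is a probability law for $z\in\mathcal Z$ under which*
$$\Big|\mathbb Ee^{i\xi\cdot(\hat Y+V)}-e^{i\xi\cdot y_0-\delta^2|\xi|^2/2}\Big|\le e^{-\ell}$$
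*for every nonresonant $\xi$.*

*Proof.* We choose $c_*$ first, then $C_*$, then $\ell_*$. Use coordinates $x=(u,w)\in\mathbb R^M\times H$, with
$$y=y_0+\delta u,\qquad z=\Gamma y+c_*w/\ell,$$
so that $\Lambda z=y$. Let $\mathcal X=\{|u|\le3\ell,\ |w|\le3\ell\}$. Choose $c_*\le1/3$ such that $3c_*$ is at most half the radius of $\mathcal Z$. By (5), $z\in\mathcal Z$ whenever $y\in[-3,3]^M$ and $|w|\le3\ell$, and in particular on $\mathcal X$.

*Step 1: a norm on polynomials.* For $Q(u)=\sum_\beta c_\beta u^\beta$, put $\|Q\|=\sum_\beta|c_\beta|(3\ell)^{|\beta|}$. This norm is submultiplicative and bounds $|Q(u)|$ for $|u|\le3\ell$. If $\deg Q\le2\ell^2$, then
$$\|\partial_iQ-u_iQ\|\le4\ell\|Q\|,\qquad |Q(u)|\le\|Q\|e^{|u|^2/8}\quad(u\in\mathbb C^M).\tag{6}$$
The second inequality follows from $b^{2\ell^2}\le e^{\ell^2b^2}$ with $b=|u|/(3\ell)$.

*Step 2: the law of the state.* Let $w$ be a standard Gaussian on $H$ conditioned on $|w|\le3\ell$. For fixed $y\in[-3,3]^M$, put
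$$\Delta=\hat Y+V-y,\qquad a_\alpha(y)=\mathbb E_y\Delta^\alpha/\alpha!.$$
A multinomial moment of order $j$ is a polynomial of degree at most $j$ in the probabilities. Hence $a_\alpha$ is a polynomial of degree at most $|\alpha|$. Hoeffding's lemma gives
$$\mathbb E_y\exp(\sqrt t\|\Delta\|_1)\le C,\tag{7}$$
so $|a_\alpha|\le Ct^{-|\alpha|/2}$ on $y_0+[-1,1]^M$.

By expansion in Chebyshev polynomials, a polynomial of degree $j\geq1$ bounded by one on this cube has Taylor coefficients at $y_0$ of total absolute value at most $C^j$. Since $3\ell\delta\le1$, it follows that, as a polynomial in $u$,
$$\|a_\alpha\|\le(C/\sqrt t)^{|\alpha|}\qquad(|\alpha|\ge1).\tag{8}$$

Define
$$\mathcal Df=\sum_{1\le|\alpha|<\ell}(-\delta^{-1}\partial_u)^\alpha(a_\alpha f).$$
Since $\partial_i(gQ)=g(\partial_iQ-u_iQ)$, we have $\mathcal D(gQ)=g\tilde Q$ with $\deg\tilde Q\le\deg Q+2\ell$. If $\deg Q\le2\ell^2-2\ell$, then (6) and (8) give, for large $C_*$,
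$$\|\tilde Q\|\le\|Q\|\sum_{|\alpha|\ge1}\Big(\frac{4C\ell}{\delta\sqrt t}\Big)^{|\alpha|}\le\frac{\|Q\|}4.$$
Therefore
$$f:=\sum_{j=0}^{\ell-1}(-\mathcal D)^jg=g(1+Q_0),\qquad \|Q_0\|\le\tfrac13,\qquad\deg Q_0\le2\ell^2.$$
Moreover $\int f=1$, because every term of $\mathcal D$ is a derivative. The sum telescopes, so (6) gives
$$\|f+\mathcal Df-g\|_{L^1}=\|\mathcal D^\ell g\|_{L^1}\le C4^{-\ell}.\tag{9}$$

Let $F(x)=f(u)g_H(w)$, where $g_H$ is the standard Gaussian density on $H$. The function $F$ is entire and is positive on $\mathcal X$. By (6),
$$|F(x+ix')|\le Ce^{-3|x|^2/8}\qquad(x,x'\text{ real},\ |x'|\le1).\tag{10}$$
In particular $\int_{\mathcal X}F=1+O(e^{-\ell^2})$. We draw $x$ from the normalized restriction of $F$ to $\mathcal X$.

*Step 3: low frequencies.* Let $|\xi|\le C_1\ell/\delta$, where $C_1\ge1$ is fixed in Step 4 independently of $C_*$. Then $|\xi|/\sqrt t\le C_1/C_*$, which we can make small. Put
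$$S_\xi=\sum_{|\alpha|<\ell}a_\alpha(i\xi)^\alpha.$$
By (8), $\|S_\xi\|\le2$. By (7) and Taylor's formula, for $|u|\le3\ell$,
$$|\mathbb E_ye^{i\xi\cdot\Delta}-S_\xi|\le C(|\xi|/\sqrt t)^\ell\le C4^{-\ell}.$$
By (6), extending the integral of $fS_\xi e^{i\xi\cdot y}$ to all $u$ costs $O(e^{-\ell^2})$. Integration by parts now gives
$$\mathbb Ee^{i\xi\cdot(\hat Y+V)}=\int fS_\xi e^{i\xi\cdot y}du+O(4^{-\ell})=\int(f+\mathcal Df)e^{i\xi\cdot y}du+O(4^{-\ell}).$$
By (9), this is the Gaussian characteristic function up to $O(4^{-\ell})$.

*Step 4: high frequencies.* Let $|\xi|>C_1\ell/\delta$ be nonresonant. The Gaussian characteristic function is at most $e^{-\ell^2/2}$. As $V$ is independent, it suffices to show that $|\mathbb Ee^{i\xi\cdot\hat Y}|=O(e^{-2\ell})$.

Choose $k$ such that $\theta_m=\xi_m\lambda_m/t-2\pi k_m$ lies in $[-\pi,\pi)^r$. Up to a constant phase, the characteristic function of $\hat Y$ given $z$ is
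$$\Phi(z)=\prod_m\varphi_m(z)^t,\qquad\varphi_m(z)=1+\sum_{j=1}^rp_{mj}(z)(e^{i\theta_{mj}}-1).$$
On $\mathcal Z$ we have
$$1-|\varphi_m|^2\ge2p_{m0}\sum_{j\ge1}p_{mj}(1-\cos\theta_{mj})\ge c|\theta_m|^2.$$
Thus $|\Phi|\le e^{-ct|\theta|^2}$, which settles the case $t|\theta|^2\ge C_2\ell$ for a suitable constant $C_2$.

Otherwise $|\theta|\le\ell/\sqrt t\le1$ for large $\ell$. Extend $p_{mj}$ affinely to complex arguments. For real $z,z'$ with $|z'|\le1$, the identity $|\varphi|^2=1+2\operatorname{Re}(\varphi-1)+|\varphi-1|^2$ gives
$$|\varphi_m(z+iz')|^2\le1-2\theta_m\cdot A_mz'+C|\theta|^2(1+|z|^2).$$
With $v=t\sum_mA_m^{\mathsf T}\theta_m$, it follows that
$$|\Phi(z+iz')|\le\exp\big(-v\cdot z'+C\ell(1+|z|^2)\big).$$

Now regard $\Phi$ as a function of $x$, and put $\tilde v=(\delta\Gamma^{\mathsf T}v,\ c_*\Pi v/\ell)$. We have $|z|^2\le C(1+|x|^2/\ell^2)$. Together with (10), this gives, for large $\ell$ and $|x'|\le1$,
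$$|(F\Phi)(x+ix')|\le\exp\big(-\tilde v\cdot x'+C_3\ell-|x|^2/3\big),$$
where $C_3$ does not depend on $C_*$ or $C_1$.

Taking $x'=0$ shows that extending $\int_{\mathcal X}F\Phi$ to all real $x$ costs $O(e^{-\ell^2})$. The integrand is entire with Gaussian decay, so we may shift the contour by $i\tilde v/|\tilde v|$. Hence
$$|\mathbb Ee^{i\xi\cdot\hat Y}|\le Ce^{C_3\ell-|\tilde v|}+O(e^{-\ell^2}).$$

Set $C_1=C_3+2$. There are two cases.

- If $k=0$, then $v=\Lambda^{\mathsf T}\xi$ and $\Gamma^{\mathsf T}v=\xi$. So $|\tilde v|\ge\delta|\xi|>C_1\ell$.
- If $k\ne0$, nonresonance gives $|\Pi v|>\ell^3$. So $|\tilde v|>c_*\ell^2\ge C_1\ell$ for large $\ell$.

In both cases the bound is $O(e^{-2\ell})$. Increasing $\ell_*$ absorbs the constants in Steps 3 and 4. ∎

## Appendix D: Proofs of the theorems in Section III

**Proof of Theorem 1.** Choose $\lambda$ as in Lemma 5, multiply it by a constant so that (5) holds, and use the observables (2). The rescaling leaves $H$ unchanged and rescales the resonant frequencies. For large $t$ there are therefore no resonances below
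$$\Xi=c\,t^\kappa(\log t)^{-6Mr-2}.$$

Apply Lemma 6 with $V=0$, $\ell=\lceil\log^2t\rceil$ and $\delta=C_*\ell/\sqrt t$. Since $e^{-\ell}$ decays faster than every power of $t$, Lemma 2 shows that each $\mathcal N(y_0,\delta^2I)$ with $y_0\in[-2,2]^M$ is generated within $C/\Xi$. By convexity, the same holds for finite mixtures of these Gaussians, and by approximation for all mixtures.

Lemma 3 provides a mixture within $C\delta^{s+1}$ of $q$. Lemma 1 provides the circuit, with arbitrarily small additional error. ∎

**Proof of Theorem 2.** Take $n_0=\lceil\log_2(M+1)\rceil$ qubits with the commuting family of Lemma 4. Let $\lambda_m$ be $\beta$ times the $m$-th coordinate vector, with a constant $\beta\ge2$ large enough for (5). Put
$$\ell=\lceil(M+2)\log(1/\epsilon)\rceil,\qquad\delta=c_*/\ell,\qquad t=\lceil(C_*\ell/\delta)^2\rceil=\Theta(\ell^4).$$

Let $J$ be the power of two in $[\ell,2\ell)$. Add a register of dimension $2J$ in the uniform superposition. Let $K$ be the diagonal observable on it with eigenvalues $\pm2^{-j}$ for $0\le j<J$. We measure
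$$O'_m=\frac\sigma\delta\,(O_m\otimes I+I\otimes K).$$
These observables commute, have norm $O(\ell)$, and act on $\log_2\ell+O(1)$ qubits.

The output is distributed as $(\sigma/\delta)(\hat Y+V)$. Here the $V_m$ are independent averages of $t$ uniform eigenvalues of $K$, independent of $\hat Y$. Hoeffding's lemma gives $\mathbb Ee^{\sqrt t|V_m|}\le2e^{1/2}<4$, so Lemma 6 applies.

Consider $|\xi|\le\Xi=e^{\ell/(M+1)}$, and note that $\Xi\le2^{J-1}$ for large $\ell$. If $\|\xi\|_\infty\le t/\beta$, then $\xi$ is nonresonant. Otherwise $b=|\xi_m|/t$ lies in $[1/\beta,2^{J-1}]$ for some $m$. Then $b2^{-j}\in[1/\beta,1]$ for some $j<J$, so
$$|\mathbb Ee^{i\xi_mV_m}|=\Big|\frac1J\sum_{j<J}\cos(b2^{-j})\Big|^t\le e^{-ct/J}\le\tfrac12e^{-\ell}.$$
The Gaussian characteristic function is also at most $e^{-\ell}/2$ there.

By Lemma 2, the law of $\hat Y+V$ can thus be made $Ce^{-\ell/(M+1)}$-close to any $\mathcal N(y_0,\delta^2I)$ with $y_0\in[-2,2]^M$. Mix over $y_0$ distributed as $\delta/\sigma$ times a sample of $\mu$, rescale, and apply Lemma 1. The error is $O(\ell e^{-\ell/(M+1)})$, which is below $\epsilon$ for small $\epsilon$. ∎

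## Appendix E: Proofs of the theorems in Section IV

**Proof of Theorem 3.** By absolute continuity, there is $v>0$ such that every set of volume at most $v$ has $q$-mass at most $1/4$. Suppose that $\hat Y$ lies with probability at least $1/2$ in a set whose $\eta$-neighbourhood has volume at most $v$. Then every coupling moves mass at least $1/4$ by at least $\eta$, so
$$W_1(\mathrm{law}(\hat Y),q)\ge\eta/4.\tag{11}$$
In particular, if the set has at most $A$ points, then $W_1\ge c(q,M)A^{-1/M}$. Part 2 follows, since there are at most $(t+1)^{M(h-1)}$ outputs.

For part 1, choose an eigenbasis for each observable, using a common one in the commuting setting. Let $p\in[0,1]^{Mr}$ list the outcome probabilities and $N\in\mathbb Z^{Mr}$ the counts.

The states, or their diagonals in the commuting setting, can be covered by $C\eta^{-D}$ balls of radius $\eta\le1$. The map to $p$ is Lipschitz, uniformly in the bases. Since also $p\in[0,1]^{Mr}$, the attainable vectors $p$ are covered by $Ct^{\min(D,Mr)/2}$ balls of radius $t^{-1/2}$.

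For every state, $\mathbb E|N-tp|^2\le Mt$. With probability at least $1/2$, the vector $N$ is therefore within $C\sqrt t$ of $t$ times one of the centres. The number of such lattice points is at most
$$Ct^{\min(D,Mr)/2}\,t^{Mr/2}=Ct^{M\kappa}.$$
Since $\hat Y$ is a function of $N$, part 1 follows.

For part 3, the vectors of exact expectation values are covered by $C\eta^{-D}$ balls of radius $\eta$, where $C$ now depends on $B$. For large $t$, the output lies in the doubled balls with probability at least $1/2$. The tripled balls have total volume $C\eta^{M-D}$, which is at most $v$ for a small constant $\eta$. Apply (11). ∎

**Proof of Theorem 4.** Let $\omega\ge0$ be smooth and even, supported in $[-1,1]$, positive on $[-\frac12,\frac12]$, and normalized so that $w=\omega^{s+1}$ has integral one. Put $\xi=C'\sqrt{t\log t}$, with $C'$ chosen below, and
$$q(y)=\Big(1+\tfrac12\xi^{-s}\sin\xi y_1\Big)\prod_mw(y_m).$$
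This density belongs to $\mathcal F_s(R_0)$ for some $R_0$ independent of $\xi\ge1$.

Given $\mathbf O$, divide $[-\frac12,\frac12]$ into $d+1$ open intervals of length $\iota=1/(d+1)$. One of them contains no eigenvalue of $O_1$. Let $\chi\ge0$ be a translate of a fixed nonzero smooth bump, supported in the middle half of that interval.

The function $h(y)=\chi(y_1)\sin\xi y_1$ has Lipschitz constant $O(\xi)$. Repeated integration by parts gives
$$\int hq=\tfrac14\xi^{-s}\int\chi w+O(\xi^{-s-1})\ge c\,\xi^{-s}.$$
It remains to show that $|\mathbb Eh(\hat Y)|=O(\xi^{-s-1})$ uniformly over states. Fix a state, and let $\varsigma^2$ be the variance of $O_1$ in it.

Suppose $\varsigma\le\iota/8$. The mean is within $\varsigma$ of an eigenvalue, and hence at least $\iota/8$ from the support of $\chi$. Hoeffding's inequality gives $|\mathbb Eh(\hat Y)|\le Ce^{-ct}$.

Suppose $\varsigma>\iota/8$. Let $\zeta,\zeta'$ be independent outcomes of $O_1$. For $|b|\le\pi/(2B)$,
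$$|\mathbb Ee^{ib\zeta}|^2=\mathbb E\cos\big(b(\zeta-\zeta')\big)\le1-4b^2\varsigma^2/\pi^2.$$
For large $t$ and $|\xi'-\xi|\le\xi/2$, this yields $|\mathbb Ee^{i\xi'\hat Y_1}|\le e^{-c\xi^2/t}$. Fourier inversion of $\chi$, whose transform decays faster than every power, gives
$$\big|\mathbb E\,\chi(\hat Y_1)e^{i\xi\hat Y_1}\big|\le Ce^{-c\xi^2/t}+C\xi^{-s-1}.$$
This is $O(\xi^{-s-1})$ once $C'$ is large enough.

Averaging over the state and dividing by the Lipschitz constant of $h$ gives $W_1(\mathrm{law}(\hat Y),q)\ge c\,\xi^{-s-1}$, as claimed. ∎
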